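# Incremental Range-Finding PSB: An Incremental Quasi-Newton Method with the Optimal Dimension-Free Superlinear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many learning problems ask for the minimizer of an average of $n$ losses in $p$ variables. Incremental Quasi-Newton methods handle one loss per iteration and converge superlinearly near the solution. However, their best explicit rate after $k$ passes, $\exp(-\Theta(k^2/p))$, is no better than linear while $k\le p$, and it does not improve with $n$. We present a parameter-free randomized method that uses one component gradient, one Hessian-vector product and $O(p^2)$ operations per iteration. Under the usual local initialization, in which the Hessian errors have normalized trace norm at most $\sigma$, it converges with high probability at the rate
$$\Big(\frac{C\sigma\sqrt{1+\ln n}}{k\sqrt n}\Big)^k,$$
where $C$ is an absolute constant. More generally, the method adapts to the singular values of the initial errors. A lower bound for all randomized methods with this oracle shows that the exponent is optimal among dimension-free rates, including its leading constant.

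## 1. Formulation and Context

Given losses $f_1,\dots,f_n:\mathbb R^p\to\mathbb R$, we seek the minimizer $x^*$ of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Empirical risk minimization is the standard example. When $n$ is large, one prefers *incremental* methods, which access a single $f_i$ per iteration. We call $n$ iterations a *pass* and count passes by $k$.

Variance-reduced gradient methods converge linearly [3]. Their contraction per pass can be made to improve with $n$ [9], and the same holds for variance-reduced Newton steps with a fixed preconditioner [4]. Superlinear convergence was obtained by aggregating quadratic models of the losses, first with exact Hessians [17] and then, asymptotically, with the BFGS matrices of the IQN method [15].

Explicit rates for incremental Quasi-Newton methods begin with the Incremental Greedy BFGS (IGS) method of Gao, Koppel and Ribeiro [5], which builds on [18]. For $\mu$-strongly convex, $L$-smooth losses with Lipschitz Hessians, their Theorem 3 states the local rate $(1-\mu/(pL))^{k(k+1)/2}$ after an initial delay. It assumes that the initial Hessian errors have small trace. Lahoti et al. [12] proved such a rate without the delay. The LISR-1 method of Liu, Luo and Low [14] improves the base to $1-1/p$, which to our knowledge is the best published rate with one Hessian-vector product per iteration. None of these bounds improves on a linear rate until $k$ is comparable to $p$.

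More is known in the batch setting. Classical BFGS has the local rate $k^{-k/2}$ [10]. For linear systems, conjugate gradients converge superlinearly at a rate governed by the spectrum of a compact perturbation of the identity [21]. Random directions [13] and approximate extreme eigenvectors [11] give $\exp(-\Omega(k^2/p))$, and exact eigenvectors give a doubly exponential rate once $k$ is large relative to $p$ [11].

In this work we determine, to leading order in the exponent, the best dimension-free rate available under the hypotheses of [5]. With $\sigma$ the normalized trace bound, it is
$$\exp\Big(-(1+o(1))\,k\ln\frac{k\sqrt n}{\sigma}\Big).$$
We give a method that attains this rate and prove that no method with the oracle of IGS does better. The same holds for every Schatten bound of order at most two, with the appropriate power of $k$. A new method is needed, because IGS and LISR-1 can converge only linearly for $p/2$ passes. As in [5, 12, 14], our results are local. In contrast to those works, our superlinear bounds hold with high probability. Proofs are in the appendices.

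## 2. Incremental Range-Finding PSB

The **I**ncremental **R**ange-finding **P**SB (IRP) method keeps the aggregated model of [15, 17] and changes two things. It uses the losses already visited in a pass to estimate the error of the whole model. It also updates each Hessian approximation along a random vector in the range of its error.

**Initialization:** Choose $x^0$ and symmetric matrices $B_i^0$. Set $z_i^0=x^0$ and evaluate $\nabla f_i(x^0)$ for all $i$.

**Variable update:** After pass $k$, the gradient of $f_i$ is modeled by
$$g_i^k(x)=\nabla f_i(z_i^k)+B_i^k(x-z_i^k).$$
With $\bar B^k=\frac1n\sum_iB_i^k$, the average of these models vanishes at
$$w^k=(\bar B^k)^{-1}\,\frac1n\sum_{i=1}^n\big(B_i^kz_i^k-\nabla f_i(z_i^k)\big).\tag{2}$$
This is the output after pass $k$. Pass $k+1$ draws a fresh uniform permutation $\pi$ and starts from $x^{k+1,1}=w^k$. At step $t$, with $i=\pi(t)$, it sets $z_i^{k+1}=x^{k+1,t}$ and computes
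$$c^t=\nabla f_i(x^{k+1,t})-g_i^k(x^{k+1,t}),\qquad x^{k+1,t+1}=w^k-(\bar B^k)^{-1}\,\frac1t\sum_{s=1}^tc^s\quad(t<n).\tag{3}$$
The weight $1/t$, in place of $1/n$, treats the observed discrepancies as a sample of all $n$. The models thus act as control variates, in the spirit of [3, 7].

**Hessian approximation update:** Write $A=\nabla^2f_i(z_i^{k+1})$. One update is spread over two passes. If $k+1$ is odd, we draw an independent $\xi\sim N(0,I)$, keep $B_i^{k+1}=B_i^k$, and store
$$u_i=\frac{(B_i^k-A)\xi}{\|(B_i^k-A)\xi\|},\tag{4}$$
with $u_i=0$ if the numerator vanishes. If $k+1$ is even, we compute $y=(B_i^k-A)u_i$ and apply the Powell symmetric Broyden (PSB) formula [16]:
$$B_i^{k+1}=B_i^k-yu_i^\top-u_iy^\top+(u_i^\top y)\,u_iu_i^\top.\tag{5}$$
Equivalently, $B_i^{k+1}-A=\Pi(B_i^k-A)\Pi$ with $\Pi=I-u_iu_i^\top$. Rule (4) is one step of the randomized range finder [8]. Updating along the image of a vector under the current error also appears in adjoint Broyden methods [19].

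**Algorithm 1: Incremental Range-Finding PSB (IRP)**

```
Input: x^0 and symmetric matrices B_1^0, ..., B_n^0
Set z_i^0 = x^0 and evaluate the gradients of all f_i at x^0
for k = 0, 1, 2, ... do
    Compute w^k by (2), set x^{k+1,1} = w^k, draw a permutation π
    for t = 1, ..., n do
        Set i = π(t) and z_i^{k+1} = x^{k+1,t}
        Evaluate the gradient of f_i there and apply (3)
        If k+1 is odd, compute u_i by (4); otherwise update B_i by (5)
    end
end
```

**Efficient implementation:** The sums in (2) and (3) change by one term per iteration. The inverse $(\bar B^k)^{-1}$ is held fixed during a pass, while a second copy follows the rank-two changes (5) through the Woodbury formula. After one initial inversion, an iteration therefore costs one gradient, one Hessian-vector product at the same point, and $O(p^2)$ operations. The memory is $O(np^2)$, as for IGS. No Hessian diagonal, step size or problem constant is used.

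## 3. Convergence Analysis

We work under the following conditions. Matrix norms are spectral unless marked otherwise.

**Assumption 1** *Each $f_i$ is twice continuously differentiable, $\nabla f(x^*)=0$, and $\nabla^2f(x^*)\succeq\mu I$ for some $\mu>0$.*

**Assumption 2** *For all $i$ and $x$, $\|\nabla^2f_i(x)-\nabla^2f_i(x^*)\|\le C_L\|x-x^*\|$.*

Both follow from the assumptions of [5, 12, 14]. Here the individual losses need not be convex. Define
$$M=\frac{C_L}\mu,\qquad E_i^k=\frac{B_i^k-\nabla^2f_i(x^*)}\mu,\qquad R_k=\max_i\|z_i^k-x^*\|,\qquad \vartheta_i^k=\|E_i^k\|+2MR_k .$$
Thus $R_0=\|x^0-x^*\|$, and $R_k$ is the largest error among the iterates of pass $k$. We first establish a linear rate that holds for every outcome of the random choices.

**Theorem 1** *Let Assumptions 1–2 hold, and suppose that*
$$\max_i\|E_i^0\|\le\tfrac1{32},\qquad MR_0\le\tfrac1{64}.\tag{6}$$
*Then IRP is well defined, $R_{k+1}\le R_k/4$, and $\vartheta_i^{k+1}\le\vartheta_i^k\le1/16$ for all $i$ and $k$.*

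The superlinear rate depends on the singular values $s_1\ge s_2\ge\cdots$ of the initial errors. For $j\ge1$, put
$$\operatorname{tail}_j(A)=\Big(\sum_{l>j}s_l(A)^2\Big)^{1/2},\qquad \tau_j^2=\frac1{nj}\sum_{i=1}^n\operatorname{tail}_j(E_i^0)^2,\qquad \lambda=\sqrt{\frac{1+\ln n}n}.$$
Let $d\ge1$ be such that, for each $i$, the ranges of the matrices $B_i^0-\nabla^2f_i(x)$, $x\in\mathbb R^p$, lie in one $d$-dimensional subspace $S_i$. The choice $d=p$ is always valid. The method knows neither $d$ nor the subspaces.

We track the errors of the gradient models and of the matrices through
$$\rho_i^k=\frac{g_i^k(x^*)-\nabla f_i(x^*)}\mu,\qquad X_k^2=\frac1n\sum_i\|\rho_i^k\|^2,\qquad \theta_k^2=\frac1n\sum_i(\vartheta_i^k)^2 .$$
Let $\mathcal F_k$ denote the history up to the end of pass $k$. The next two lemmas describe the two updates.

**Lemma 2** *In the setting of Theorem 1, $\mathbb E[X_{k+1}^2\mid\mathcal F_k]\le9\lambda^2\theta_k^2X_k^2$.*

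**Lemma 3** *There is an absolute constant $C_1$ such that, in the setting of Theorem 1, all integers $j\ge1$, $a\ge0$ and $q\ge\max\{16,\,2\min\{2j+2a,d\}\}$ satisfy*
$$\Big(\mathbb E\big[\theta_{2(a+q)}^{\,q/8}\mid\mathcal F_{2a}\big]\Big)^{8/q}\le C_1\big(\tau_j+\sqrt d\,MR_{2a}\big).$$

Lemma 3 says that $O(j)$ updates reduce the matrix errors to the level of their spectral tails, even though the Hessian changes between products. Combining the lemmas gives our main result.

**Theorem 4** *Consider the setting of Theorem 1 and let $\delta\in(0,1)$. Set $\gamma_l=\max_i\vartheta_i^0$ for $0\le l<34$, and*
$$\gamma_l=\min\Big\{\gamma_0,\ 2C_1\delta^{-1/(2j)}\big(\tau_j+16^{-j}\sqrt d\,MR_0\big)\Big\},\qquad j=\lfloor l/34\rfloor\ge1 .$$
*With probability at least $1-\delta$, simultaneously for all $k\ge0$,*
$$\|w^k-x^*\|\le\frac{\|x^0-x^*\|}{\sqrt\delta}\prod_{l=0}^{k-1}(3\lambda\gamma_l).\tag{7}$$
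*On the same event, every iterate of pass $k+1$ satisfies this bound multiplied by $\sqrt n$.*

The dimension enters only through $16^{-j}\sqrt d$, which drops below one after $O(\ln d)$ passes. Moreover, $\tau_j$ measures the spectra of the individual errors, which can decay much faster than the spectrum of their average. We have not optimized the numerical constants. For Schatten bounds, (7) takes a simple form.

**Corollary 5** *Let Assumptions 1–2 hold, let $\alpha\ge1/2$ and $0<\sigma\le1/32$, and suppose that*
$$\sum_ls_l(E_i^0)^{1/\alpha}\le\sigma^{1/\alpha}\ \text{ for all }i,\qquad \sqrt d\,MR_0\le\frac\sigma2 .\tag{8}$$
*With probability at least $1-\delta$, for all $k\ge1$,*
$$\|w^k-x^*\|\le K_{\alpha,\delta}\Big(\frac{C_\alpha\,\sigma\sqrt{1+\ln n}}{k^\alpha\sqrt n}\Big)^k\|x^0-x^*\|,\tag{9}$$
*where the constants depend only on their subscripts.*

The case $\alpha=1$ covers the setting of [5, Theorem 3]. That theorem assumes $\mu I\preceq\nabla^2f_i\preceq LI$, $B_i^0\succeq\nabla^2f_i(x^0)$, and two initialization bounds with unspecified thresholds. Take these bounds to be
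$$\operatorname{tr}\big(\nabla^2f_i(x^0)^{-1}(B_i^0-\nabla^2f_i(x^0))\big)\le\frac{\sigma\mu}{2L},\qquad\|x^0-x^*\|\le\frac{\sigma\mu}{2pC_L}.$$
Then $B_i^0-\nabla^2f_i(x^0)$ and $\nabla^2f_i(x^0)-\nabla^2f_i(x^*)$ each have trace norm at most $\sigma\mu/2$, so (8) holds. The exponents of order $k^2\mu/(pL)$ in [5, 12] and $k^2/p$ in [14] are thereby replaced by $(1-o(1))\,k\ln(k\sqrt n/\sigma)$.

This gap is a property of the methods themselves. Appendix F gives a quadratic problem satisfying (8) with $\alpha=1$ on which IGS and LISR-1 have relative error at least $(\sigma/7)^{2k}$ for all $k\le p/2$.

For $k$ far beyond $p$, the earlier bounds eventually fall below (9). In that range IRP is doubly exponential, a behavior familiar from batch methods [6, 11].

**Proposition 6** *In the setting of Theorem 1, there is $k_0=O(\ln(2nd/\delta))$ such that, with probability at least $1-\delta$, for all $k\ge k_0$,*
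$$R_k\le2^{-(d+1)^{\lfloor(k-k_0)/(34d)\rfloor}}R_0 .$$

To state the lower bound, we define an *incremental method* as any possibly randomized algorithm that is given $x^0$ and the $B_i^0$ and iterates as follows. It chooses an index $i$ and a point $x$, and may read the diagonal of $\nabla^2f_i(x)$. It then chooses a vector $v$ and receives $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)v$. Its choices may depend on all earlier answers, and its memory and computation are unrestricted. IQN, IGS, LISR-1 and IRP all have this form.

**Theorem 7** *There is an absolute constant $C_2$ with the following property. Let $n,k\ge1$, $0<\epsilon\le1$, $m=\lceil C_2(k+\ln n)\rceil$ and $p\ge2m$. Let $x^0=0$ and $B_i^0=(1+\epsilon)I$. For every incremental method there are quadratic losses with*
$$I\preceq\nabla^2f_i\preceq B_i^0,\qquad\operatorname{rank}(B_i^0-\nabla^2f_i)\le2m,\qquad x^*\ne x^0,$$
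*such that its output $\hat x$ after $kn$ iterations satisfies, with probability at least $9/10$,*
$$\|\hat x-x^*\|\ge\Big(\frac{\epsilon}{250\sqrt{n\ln(2n/\epsilon)}}\Big)^{k+1}\|x^0-x^*\|.\tag{10}$$
*The distance $\|x^0-x^*\|$ can be made as small as desired.*

Earlier finite-sum lower bounds for strongly convex problems [1, 9, 22] concern linear rates. Theorem 7 needs only dimension $O(k+\ln n)$ and counts passes up to an additive one. These two features let it match (9).

**Corollary 8** *Fix $\alpha\ge1/2$. Let $\mathcal E(k,n,\sigma)$ be the infimum of the relative errors that an incremental method can guarantee with probability $1/2$ after $kn$ iterations, over all problems of all dimensions satisfying Assumptions 1–2 and (8). As $k\to\infty$, uniformly in $n\ge1$ and $0<\sigma\le1/32$,*
$$\ln\frac1{\mathcal E(k,n,\sigma)}=(1+o(1))\,k\ln\frac{k^\alpha\sqrt n}\sigma .$$

A single method attains this exponent for every $\alpha$, without knowing $\alpha$ or $\sigma$. The bases of the upper and lower bounds still differ by logarithmic factors. Finally, Theorem 7 with $n=1$ applies to batch methods that make one such query to $f$ per pass. The factor $\sqrt n$ per pass is therefore a provable advantage of incremental access.

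## References

[1] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. *ICML*, 2017.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[3] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[4] M. Dereziński. Stochastic variance-reduced Newton: Accelerating finite-sum minimization with large batches. arXiv:2206.02702.

[5] Z. Gao, A. Koppel, and A. Ribeiro. Incremental greedy BFGS: An incremental quasi-Newton method with explicit superlinear rate. *OPT Workshop on Optimization for Machine Learning*, 2020.

[6] D. M. Gay. Some convergence properties of Broyden's method. *SIAM Journal on Numerical Analysis*, 16(4):623–630, 1979.

[7] R. M. Gower, N. Le Roux, and F. Bach. Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. *AISTATS*, 2018.

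[8] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

[9] R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

[10] Q. Jin and A. Mokhtari. Non-asymptotic superlinear convergence of standard quasi-Newton methods. *Mathematical Programming*, 200(1):425–473, 2023.

[11] J. Kumada, N. Marumo, and A. Takeda. Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence. arXiv:2612.45875.

[12] A. Lahoti, S. Senapati, K. Rajawat, and A. Koppel. Sharpened lazy incremental quasi-Newton method. *AISTATS*, 2024.

[13] D. Lin, H. Ye, and Z. Zhang. Explicit convergence rates of greedy and random quasi-Newton methods. *Journal of Machine Learning Research*, 23, 2022.

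[14] Z. Liu, L. Luo, and B. K. H. Low. Incremental quasi-Newton methods with faster superlinear convergence rates. *AAAI*, 2024.

[15] A. Mokhtari, M. Eisen, and A. Ribeiro. IQN: An incremental quasi-Newton method with local superlinear convergence rate. *SIAM Journal on Optimization*, 28(2):1670–1698, 2018.

[16] M. J. D. Powell. A new algorithm for unconstrained optimization. In *Nonlinear Programming*, Academic Press, 1970.

[17] A. Rodomanov and D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. *ICML*, 2016.

[18] A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM Journal on Optimization*, 31(1):785–811, 2021.

[19] S. Schlenkrich, A. Griewank, and A. Walther. On the local convergence of adjoint Broyden methods. *Mathematical Programming*, 121:221–247, 2010.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

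[21] R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM Journal on Numerical Analysis*, 17(1):14–17, 1980.

[22] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## Appendix A. Proof of Theorem 1

Dividing all $f_i$ and $B_i^0$ by $\mu$ does not change the iterates, so in Appendices A–D we take $\mu=1$. Write $H_i=\nabla^2f_i(x^*)$. Integrating Assumption 2 gives, for any matrix $B$,
$$\|\nabla f_i(x)-\nabla f_i(x^*)-B(x-x^*)\|\le\Big(\|B-H_i\|+\frac M2\|x-x^*\|\Big)\|x-x^*\|.\tag{11}$$
In particular,
$$\|\rho_i^k\|\le\vartheta_i^k\|z_i^k-x^*\|,\qquad X_k\le\theta_kR_k.\tag{12}$$

We use induction on $k$. Suppose that $\vartheta_i^k\le1/16$ for all $i$, which holds for $k=0$ by (6). Then $\bar B^k\succeq\frac{15}{16}I$. Put $\bar\rho=\frac1n\sum_i\rho_i^k$ and $e_t=\|x^{k+1,t}-x^*\|$. Since $\nabla f(x^*)=0$, we have $\bar B^k(w^k-x^*)=-\bar\rho$. For $i=\pi(t)$ we can write $c^t=v_t-\rho_i^k$, where
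$$v_t=\nabla f_i(x^{k+1,t})-\nabla f_i(x^*)-B_i^k(x^{k+1,t}-x^*).$$
By (11), $\|v_t\|\le e_t/16$ whenever $e_t\le R_k$. As long as $e_1,\dots,e_t\le R_k$, formula (3) therefore gives
$$e_1\le\frac{16}{15}\|\bar\rho\|,\qquad e_{t+1}\le\frac{16}{15}\Big\|\frac1t\sum_{s\le t}\rho^k_{\pi(s)}-\bar\rho\Big\|+\frac1{15t}\sum_{s\le t}e_s.\tag{13}$$
Let $\rho_{\max}=\max_i\|\rho_i^k\|\le R_k/16$. Since $\frac{32}{15}+\frac3{15}\le3$, induction on $t$ shows that $e_t\le3\rho_{\max}\le R_k$. Thus (13) holds throughout the pass, and
$$R_{k+1}\le3\rho_{\max}\le\min\{R_k/4,\ 3\sqrt n\,X_k\}.\tag{14}$$

In an odd pass, $E_i^{k+1}=E_i^k$. In an even pass, (5) gives
$$E_i^{k+1}=\Pi E_i^k\Pi+(N-\Pi N\Pi),\qquad N=\nabla^2f_i(z_i^{k+1})-H_i,\tag{15}$$
with $\|N\|\le MR_{k+1}$. In both cases $\vartheta_i^{k+1}\le\|E_i^k\|+4MR_{k+1}\le\vartheta_i^k$, which completes the induction. The partially updated averages of the $B_i$ are also at least $\frac{15}{16}I$, so the Woodbury updates are well defined. ∎

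## Appendix B. Proof of Lemma 2

All expectations are conditional on $\mathcal F_k$. For sampling without replacement,
$$\mathbb E\Big\|\frac1t\sum_{s\le t}\rho^k_{\pi(s)}-\bar\rho\Big\|^2\le\frac{X_k^2}t .$$
We claim that $(\mathbb Ee_t^2)^{1/2}\le2X_k/\sqrt t$. This holds for $t=1$ by (13). If it holds up to $t$, then (13), Minkowski's inequality and $\sum_{s\le t}s^{-1/2}\le2\sqrt t$ give
$$(\mathbb Ee_{t+1}^2)^{1/2}\le\Big(\frac{16}{15}+\frac4{15}\Big)\frac{X_k}{\sqrt t}\le\frac{2X_k}{\sqrt{t+1}}.$$

The error $e_t$ is determined by $\pi(1),\dots,\pi(t-1)$. Given these indices, the event $\pi(t)=i$ has probability at most $1/(n+1-t)$. Hence, for each $i$,
$$\mathbb E\|z_i^{k+1}-x^*\|^2\le\sum_{t=1}^n\frac{4X_k^2}{t(n+1-t)}=\frac{8X_k^2}{n+1}\sum_{t=1}^n\frac1t\le8\lambda^2X_k^2.$$
By (12) and Theorem 1, $\|\rho_i^{k+1}\|\le\vartheta_i^k\|z_i^{k+1}-x^*\|$, and $\vartheta_i^k$ is $\mathcal F_k$-measurable. Squaring, taking expectations and averaging over $i$ proves the lemma. ∎

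## Appendix C. Proof of Lemma 3

We use three standard facts [8, Propositions 10.1, 10.3 and 10.4]. Gaussian matrices here have independent $N(0,1)$ entries, and $C$ denotes absolute constants.

- **(G1)** If $W$ is fixed and $\Omega$ is Gaussian with $q$ columns, then $\mathbb E\|W\Omega\|\le\|W\|_F+\sqrt q\,\|W\|$.
- **(G2)** An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\ell s$ with probability at most $2e^{-s^2/2}$.
- **(G3)** If $\Psi$ is an $r\times q$ Gaussian matrix with $q-r\ge4$, then $\mathbb P\big(\|\Psi^\dagger\|\ge\frac{e\sqrt q}{q-r+1}s\big)\le s^{-(q-r+1)}$ for $s\ge1$.

Fix $i$. By induction, (4) and (5) keep $u_i$ and the range of every $B_i^k-\nabla^2f_i(x)$ inside $S_i$. These matrices are symmetric, so they vanish on $S_i^\perp$. Only the projection of $\xi$ onto $S_i$ matters, and we may work in $S_i\cong\mathbb R^d$.

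Let $A_l=E_i^{2l}$. Let $\xi_l$ and $\Pi_l$ be the Gaussian vector and the projector produced for loss $i$ in pass $2l+1$. Put
$$N_l=\nabla^2f_i(z_i^{2l+1})-H_i,\qquad N_l'=\nabla^2f_i(z_i^{2l+2})-H_i,\qquad D_l=N_l'-\Pi_lN_l'\Pi_l.$$
By (4) and (15),
$$A_{l+1}=\Pi_lA_l\Pi_l+D_l,\qquad\Pi_lA_l\xi_l=\Pi_lN_l\xi_l.\tag{16}$$
The matrix $D_l=(I-\Pi_l)N_l'+\Pi_lN_l'(I-\Pi_l)$ has rank at most two. By Theorem 1,
$$\sum_{l\ge a}(\|N_l\|+\|D_l\|)\le2M\sum_{k>2a}R_k\le\eta,\qquad\text{where }\eta=MR_{2a}.\tag{17}$$

**Step 1: early perturbations have low rank.** Iterating (16) gives $A_a=TA_0T^\top+Y$ with $\|T\|\le1$ and $\operatorname{rank}Y\le2a$. Therefore $\operatorname{tail}_{j+2a}(A_a)\le\beta$, where $\beta=\operatorname{tail}_j(A_0)$.

Let $r=\min\{2j+2a,d\}$. Let the columns of $U$ be orthonormal eigenvectors for the $r$ eigenvalues of $A_a$ of largest modulus, and put $W=A_a(I-UU^\top)$. If $r=d$, then $W=0$. Otherwise $\|W\|_F\le\beta$, $j\|W\|^2\le\beta^2$ and $q\ge j$. In either case,
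$$\|W\|\le\beta/\sqrt j,\qquad\|W\|_F\le\sqrt q\,\beta/\sqrt j.\tag{18}$$

**Step 2: replacing the right projectors by rotations.** The singular values of $\Pi_lA_l\Pi_l$ are at most those of $\Pi_lA_l$. Choose measurable singular value decompositions
$$\Pi_lA_l=U_1\Sigma V_1^\top,\qquad\Pi_lA_l\Pi_l=U_2\Theta\Sigma V_2^\top,$$
where $\Theta$ is diagonal with entries in $[0,1]$. Set $K_l=U_2\Theta U_1^\top$ and $O_l=V_1V_2^\top$. Then $\|K_l\|\le1$, $O_l$ is orthogonal, and $\Pi_lA_l\Pi_l=K_l\Pi_lA_lO_l$.

For $l\ge a$, define $Q_a=I$, $Q_{l+1}=Q_lO_l$, $G_l=A_lQ_l^\top$ and $\omega_l=Q_l\xi_l$. Then (16) becomes
$$G_{l+1}=K_l\Pi_lG_l+D_lQ_{l+1}^\top,\qquad\|\Pi_lG_l\omega_l\|\le\|N_l\|\,\|\omega_l\|.\tag{19}$$
The matrix $Q_l$ is orthogonal and $\mathcal F_{2l}$-measurable, while $\xi_l$ is independent of $\mathcal F_{2l}$. Hence $\Omega=[\omega_a,\dots,\omega_{a+q-1}]$ is a Gaussian matrix independent of $\mathcal F_{2a}$.

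Let $\Omega_l$ consist of the columns of $\Omega$ with index less than $l$. By (19),
$$\|G_{l+1}\Omega_{l+1}\|\le\|G_l\Omega_l\|+(\|N_l\|+\|D_l\|)\|\Omega\|,\qquad\|G_{l+1}v\|\le\|G_lv\|+\|D_l\|\|v\|$$
for every vector $v$. Summing and using (17), we find that $G=G_{a+q}$ satisfies
$$\|G\Omega\|\le\eta\|\Omega\|,\qquad\|Gv\|\le\|A_av\|+\eta\|v\|\quad\text{for all }v.\tag{20}$$

**Step 3: the range-finder estimate.** We now adapt the argument of [8]. Given $\mathcal F_{2a}$, the matrix $\Psi=U^\top\Omega$ is $r\times q$ Gaussian and has full row rank almost surely. Put $J=\Omega\Psi^\dagger U^\top$. Then $U^\top(I-J)=0$, so $A_a(I-J)=W(I-J)$. Splitting $G=GJ+G(I-J)$ and applying (20) gives
$$\|A_{a+q}\|=\|G\|\le\|W\|+\|W\Omega\|\|\Psi^\dagger\|+\eta\big(1+2\|\Omega\|\|\Psi^\dagger\|\big).\tag{21}$$

We take moments conditionally on $\mathcal F_{2a}$. Since $q\ge\max\{16,2r\}$, (G3) gives $\mathbb P(\|\Psi^\dagger\|\ge2es/\sqrt q)\le s^{-q/2}$ for $s\ge1$. Thus $\|\Psi^\dagger\|$ has $L^{q/4}$ norm at most $C/\sqrt q$. By (G1), (G2) and (18), the $L^{q/4}$ norms of $\|W\Omega\|$ and $\|\Omega\|$ are at most $C\sqrt q\,\beta/\sqrt j$ and $\sqrt d+C\sqrt q$, respectively. The Cauchy–Schwarz inequality in (21) now yields
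$$\big\|\vartheta_i^{2(a+q)}\big\|_{L^{q/8}}\le C_1\Big(\frac{\operatorname{tail}_j(E_i^0)}{\sqrt j}+\sqrt d\,\eta\Big).$$
Finally, since $q/16\ge1$, Minkowski's inequality gives
$$\|\theta_{2(a+q)}\|_{L^{q/8}}^2\le\frac1n\sum_i\big\|\vartheta_i^{2(a+q)}\big\|_{L^{q/8}}^2\le C_1^2(\tau_j+\sqrt d\,\eta)^2 .$$
∎

## Appendix D. Proofs of the Superlinear Rates

**Proof of Theorem 4.** By Lemma 2, $X_k^2/\prod_{l<k}(9\lambda^2\theta_l^2)$ is a nonnegative supermartingale. If some $\theta_l$ vanishes, then $X_k=0$ for all $k\ge l$, and we define the ratio to be zero. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta/2$,
$$X_k\le\sqrt{2/\delta}\;X_0\prod_{l<k}(3\lambda\theta_l)\quad\text{for all }k.\tag{22}$$

Apply Lemma 3 with $a=j$ and $q=16j$, and use $R_{2j}\le16^{-j}R_0$. Markov's inequality for the moment of order $2j$ gives
$$\mathbb P\Big(\theta_{34j}>2C_1\delta^{-1/(2j)}\big(\tau_j+16^{-j}\sqrt d\,MR_0\big)\Big)\le\delta4^{-j}.$$
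These bounds sum to $\delta/3$. Since $\theta_l$ is nonincreasing and $\theta_0\le\gamma_0$, with probability at least $1-\delta$ both (22) and $\theta_l\le\gamma_l$ for all $l$ hold. The two claims follow from $X_0\le R_0/16$, $\|w^k-x^*\|\le\frac{16}{15}X_k$, and (14). ∎

**Proof of Corollary 5.** Condition (8) implies (6) and $\gamma_0\le2\sigma$. It also gives $s_{j+1}(E_i^0)\le\sigma j^{-\alpha}$, so
$$\operatorname{tail}_j(E_i^0)^2\le(\sigma j^{-\alpha})^{2-1/\alpha}\sigma^{1/\alpha}=\sigma^2j^{1-2\alpha}.$$
Hence $\tau_j\le\sigma j^{-\alpha}$. Let $l_0=34\lceil\ln(1/\delta)\rceil$. For $l\ge l_0$ and $j=\lfloor l/34\rfloor$, we have $\delta^{-1/(2j)}\le\sqrt e$ and $l+1\le68j$. Therefore $\gamma_l\le C'_\alpha\sigma(l+1)^{-\alpha}$ for some $C'_\alpha\ge2$. Using $\gamma_l\le2\sigma$ for $l<l_0$, we obtain
$$\prod_{l<k}\gamma_l\le(l_0!)^\alpha\,(C'_\alpha\sigma)^k\,(k!)^{-\alpha}.$$
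Inserting this and $k!\ge(k/e)^k$ into (7) proves (9). ∎

**Proof of Proposition 6.** Let $k_0$ be the least positive even integer with $4^{k_0}\ge2C_1^2nd/\delta$. Put $k_\nu=k_0+34d\nu$. We may assume $R_0>0$ and set $r_\nu=R_{k_\nu}/R_0\le4^{-k_\nu}$.

Apply Lemma 3 with $j=d$, $2a=k_\nu$ and $q=16d$. Since $\tau_d=0$ and $q/8\ge2$, Markov's inequality for the second moment gives
$$\mathbb P\big(\theta_{k_\nu+32d}>2^{k_\nu}n^{-1/2}MR_{k_\nu}\big)\le C_1^2nd\,4^{-k_\nu}.$$
These bounds sum to at most $\delta$. Outside the corresponding events, (12) and (14) give, for $k\ge k_\nu+32d$,
$$R_{k+1}\le3\sqrt n\,\theta_kR_k\le3MR_0\,2^{k_\nu}r_\nu R_k\le r_\nu^{1/2}R_k .$$
Applying this for $2d$ passes yields $r_{\nu+1}\le r_\nu^{d+1}$. The claim follows because $r_0\le1/2$ and $R_k$ is nonincreasing. ∎

## Appendix E. Proofs of the Lower Bounds

**Proof of Theorem 7.** We use a random instance whose unexplored part stays Gaussian. Conditioning arguments of this kind are standard for matrix-vector queries; see [2].

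**Step 1: the instance.** Let $Z_1,\dots,Z_n$ be independent $m\times m$ matrices with independent $N(0,1/m)$ entries. Fix any nonzero $b\in\mathbb R^{2m}$, and set
$$H_i=\Big(1+\frac\epsilon2\Big)I+\frac\epsilon6\begin{pmatrix}0&Z_i\\Z_i^\top&0\end{pmatrix},\qquad f_i(x)=\tfrac12x^\top H_ix-b^\top x,\qquad H=\frac1n\sum_iH_i.$$
If $p>2m$, extend $H_i$ by $(1+\epsilon)I$ and $b$ by zero. The extra coordinates carry no information and $x^*$ vanishes on them, so we may assume $p=2m$.

By (G1) and (G2), the event $\mathcal A=\{\max_i\|Z_i\|\le3\}$ has probability at least $1-2ne^{-m/2}$. On $\mathcal A$, the instance has the required properties and $0<\|x^*\|\le\|b\|$. Off $\mathcal A$, we extend the method arbitrarily where it is undefined. The Hessian diagonals are constant and reveal nothing.

Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^m$. Consider the points and vectors submitted to loss $i$ in the first $t$ iterations. Let $V_i^t$ be the product of the span of their first halves and the span of their second halves. Let $P_i'$ and $P_i''$ project onto the orthogonal complements of these two spans.

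A submitted point or vector $x$ reveals only the linear measurements $Z_ix''$ and $Z_i^\top x'$. Condition on the method's random seed and the first $t$ answers. By successive Gaussian conditioning, the $Z_i$ are then independent, and each is distributed as a known matrix plus $P_i'\tilde Z_iP_i''$, where $\tilde Z_i$ is a fresh copy of $Z_i$.

Let $I_t$ be the set of losses visited at most $2k$ times in the first $t$ iterations. Take $C_2$ large enough that $m\ge\max\{8k,50\}$. For $i\in I_t$, both projectors then have rank at least $m-4k\ge m/2$.

**Step 2: a known subspace cannot be very close to $x^*$.** Let $\mathcal W$ be a subspace of dimension at most $8k$ that is determined by the seed and the first $t$ answers. We claim that, outside an event of probability at most $2\cdot9^{8k+1}e^{-m/400}$, the event $\mathcal A$ implies
$$\operatorname{dist}(x^*,\mathcal W)^2\ge\kappa\sum_{i\in I_t}\operatorname{dist}(x^*,V_i^t)^2,\qquad\kappa=\Big(\frac\epsilon{36n}\Big)^2.\tag{23}$$

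To prove this, condition also on the $Z_i$ with $i\notin I_t$. For $(x,s)\in\mathcal W\times\mathbb R$, the vector $T(x,s)=Hx-sb$ is Gaussian, with centered part
$$\frac\epsilon{6n}\sum_{i\in I_t}\big(P_i'\tilde Z_iP_i''x'',\ P_i''\tilde Z_i^\top P_i'x'\big).$$
Define the quadratic forms
$$Q(x,s)=\mathbb E\|T(x,s)\|^2,\qquad S(x)=\Big(\frac\epsilon{6n}\Big)^2\sum_{i\in I_t}\operatorname{dist}(x,V_i^t)^2.$$
The rank bounds give $Q\ge S/2$. For a unit vector $y$,
$$\operatorname{Var}(y^\top T)\le\Big(\frac\epsilon{6n}\Big)^2\frac1m\sum_{i\in I_t}\big(\|y'\|\|P_i''x''\|+\|y''\|\|P_i'x'\|\big)^2\le\frac Sm\le\frac{2Q}m .$$
Thus, when $Q(x,s)=1$, the norm $\|T\|$ is a $\sqrt{2/m}$-Lipschitz function of a standard Gaussian vector. By the Gaussian Poincaré inequality its variance is at most $2/m$, so its mean lies in $[\sqrt{1-2/m},1]$. As $m\ge50$, the event $|\|T\|^2-1|>1/4$ requires a deviation of more than $1/10$ from this mean. By (G2), it has probability at most $2e^{-m/400}$.

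On the kernel of $Q$, the map $T$ vanishes almost surely. On a complement of the kernel, take a $1/4$-net of the $Q$-unit sphere with at most $9^{8k+1}$ points. The largest modulus of a quadratic form on the sphere is at most twice its largest modulus on this net [20, Sections 4.2 and 4.4]. Apply this to $\|T\|^2-Q$. Outside an event of the stated probability, we obtain $\|T\|^2\ge Q/2\ge S/4$ on all of $\mathcal W\times\mathbb R$.

Now take $s=1$ and let $x$ be the projection of $x^*$ onto $\mathcal W$. Write $\Delta=\|x-x^*\|$, and let $\Phi$ be the sum in (23). On $\mathcal A$ we have $\|H\|\le2$, so
$$2\Delta\ge\|Hx-b\|\ge\tfrac12\sqrt{S(x)}\ge\frac\epsilon{12n}\big(\sqrt\Phi-\sqrt n\,\Delta\big).$$
This gives $3\Delta\ge\epsilon\sqrt\Phi/(12n)$, which is (23).

For each $t<kn$, let $i$ be the next index. If $i\in I_{t+1}$, apply (23) to $\mathcal W=V_i^{t+1}$, which is determined before the next answer and has dimension at most $8k$. For $t=kn$, apply it to $\mathcal W=\operatorname{span}\{\hat x\}$. If $C_2$ is large enough,
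$$2ne^{-m/2}+2(kn+1)\,9^{8k+1}e^{-m/400}\le\tfrac1{10}.$$
With probability at least $9/10$, then, $\mathcal A$ and all these inequalities hold. Fix such an outcome.

**Step 3: counting visits.** Let $I=I_{kn}$ and $n'=|I|$. Every loss outside $I$ receives more than $2k$ visits. Hence $n'\ge n/2$, and the losses in $I$ receive at most $kn-2k(n-n')\le kn'$ visits in total.

For $i\in I$, track $\phi_i=\operatorname{dist}(x^*,V_i^t)^2/\|x^*\|^2$. Initially all $\phi_i$ equal one. By (23), a visit to $i\in I$ replaces $\phi_i$ by a number that is at least $\kappa$ times the preceding value of $\sum_{l\in I}\phi_l$. The squared relative error of $\hat x$ is at least $\kappa$ times the final value of this sum.

Put $A=2/(\kappa n)=2592\,n/\epsilon^2$, $\Gamma=2A\ln A$ and $\zeta=\Gamma^{-1/n'}$. Since $A\ge2592$, we have $\ln\Gamma\le\frac32\ln A$ and $\Gamma-1\ge\frac32A\ln A$. Consequently,
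$$\kappa\sum_{s=1}^{n'}\zeta^{-s}\ge\kappa n'\int_0^1\Gamma^y\,dy=\kappa n'\,\frac{\Gamma-1}{\ln\Gamma}\ge\kappa n'A\ge1.\tag{24}$$

Label the losses in $I$ by $0,\dots,n'-1$. Whenever one of them is visited, replace its label by the next integer not yet used. We claim that a loss with label $\ell$ always has $\phi_i\ge\zeta^\ell$. This holds initially. When a new label $\ell$ is assigned, the existing labels are distinct and smaller than $\ell$. The new value is therefore at least $\kappa\sum_{s=1}^{n'}\zeta^{\ell-s}\ge\zeta^\ell$, by (24).

The same computation applies to the output, with $\ell\le(k+1)n'$. Hence
$$\|\hat x-x^*\|^2\ge\Gamma^{-(k+1)}\|x^*\|^2.$$
Since $\ln A\le12\ln(2n/\epsilon)$, we have $\sqrt\Gamma\le250\sqrt{n\ln(2n/\epsilon)}/\epsilon$, which gives (10). Averaging over the instance yields a fixed instance in $\mathcal A$ on which (10) holds with probability at least $9/10$ over the seed. ∎

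**Proof of Corollary 8.** Put $\Lambda=\ln(k^\alpha\sqrt n/\sigma)$, and note that $\ln(1+\ln n)=O(\ln\Lambda)$. Including its initialization, IRP produces $w^{k-1}$ in $kn$ iterations. Corollary 5 with $\delta=1/2$ gives
$$\ln(1/\mathcal E)\ge(k-1)\big(\Lambda-O(\ln\Lambda)\big)-O(1).$$
Conversely, take $\epsilon=\sigma(2m)^{-\alpha}$ in Theorem 7. The resulting instances satisfy (8) with $\mu=1$ and $C_L=0$, or with any $C_L>0$ if $b$ is small enough. Since $m=O(k(1+\ln n))$, (10) gives
$$\ln(1/\mathcal E)\le(k+1)\big(\Lambda+O(\ln\Lambda)\big).$$
The implied constants depend only on $\alpha$, and $\Lambda\ge\alpha\ln k\to\infty$. ∎

## Appendix F. Greedy Coordinate Updates Can Be Linear for $p/2$ Passes

Let $p=2m$ and $f_i(x)=\frac12\|x\|^2$. Let $P$ project onto the first $m$ coordinates, and let $v$ be the normalized indicator vector of the other $m$. Take $x^0$ to be a positive multiple of $v$, and
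$$B_i^0=I+\frac{2\sigma}{3m}P+\frac\sigma3vv^\top.$$
The initial errors are positive semidefinite with trace $\sigma$. The Hessians are constant, so we run IGS and LISR-1 with correction constant zero.

Both methods visit the losses cyclically, update along the coordinate with the largest diagonal error, and recompute (2) at every iteration. During the first $m$ passes they therefore select only the first $m$ coordinates. Throughout these passes, $v$ remains an eigenvector of every $B_i$ with eigenvalue $1+\sigma/3$.

Each iterate is then $\sigma/(3+\sigma)$ times the average of the previous $n$ iterates, where $x^t=x^0$ for $t\le0$. By induction, the iterates are nonincreasing positive multiples of $v$. At least half of the terms in the average defining $x^t$ have index at most $t-\lceil n/2\rceil$, so
$$\|x^t\|\ge\frac\sigma7\,\|x^{t-\lceil n/2\rceil}\|.$$
Since $x^*=0$, it follows that $\|x^{kn}-x^*\|\ge(\sigma/7)^{2k}\|x^0-x^*\|$ for all $k\le p/2$. ∎
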